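# The optimal temperature for retrieving spin-glass ground states at weak and strong noise: Rigorous results beyond mean field

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the couplings of a spin glass are corrupted by noise, its ground state can be estimated from the signs of the thermal averages of the noisy system. Nishimura, Nishimori, Ochoa and Katzgraber found numerically that a positive temperature works best. They asked for a general theory and for a formula for that temperature beyond mean field. We give both at weak noise.

For every finite Ising system with independent, nondegenerate Gaussian couplings that has a unique ground state and can be frustrated, the optimal temperature is $\kappa\gamma+O(\gamma^{5/4})$ as the noise strength $\gamma$ tends to zero. The slope $\kappa>0$ is the median of an explicit random variable built from the threefold degeneracies of the noiseless model. The estimates are uniform in the size for short-range systems in which the two assumptions hold locally and distant boundaries have little influence on the ground state. This includes the ladders of the numerical study.

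For the zero-mean Edwards–Anderson model in a random field, with equal relative noise on fields and bonds, we obtain two further results in all dimensions. At every noise strength, heating multiplies the overlap by a factor that diverges for large systems in weak fields. At strong noise, the optimal temperature is explicit and quadratic in $\gamma$ to leading order. An example shows that on a general graph heating can hurt when the noise is not small.

## I. INTRODUCTION

Quantum annealers [1] and other analog Ising machines cannot set their couplings exactly. The ground state they aim at may therefore differ from the intended one, and the problem grows with the system size [2]. An inexpensive remedy is to sample at a positive temperature and take a majority vote for each spin.

This remedy is well understood for error-correcting codes, where the intended Hamiltonian is a ferromagnet up to a gauge transformation. If couplings of strength $J_0$ receive Gaussian noise of variance $\gamma^2$, the vote is Bayes optimal at the Nishimori temperature $\gamma^2/J_0$ [3–6]. Chancellor *et al.* tested this on hardware and related the gain to sign changes of the thermal averages [7].

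Nishimura, Nishimori, Ochoa and Katzgraber [8] considered intended couplings that are themselves random, with mean one and variance $\sigma^2$. The noisy Gibbs distribution is then no longer the posterior distribution of the ground state, and the Bayesian argument fails. Their transfer-matrix data on ladders nevertheless showed a positive optimal temperature, and a replica-symmetric calculation suggested the value $\sigma^2+\gamma^2$. They left open an analytical treatment under general conditions, and in particular a formula for the optimal temperature beyond mean field. A later study with a transverse field is also numerical and mean-field [9]. We know of no published rigorous result on this question for $\sigma>0$.

Here we prove the following.

1. **Weak noise (Theorem 1).** Heating helps in every finite Gaussian system that has a unique ground state and can be frustrated. The optimal temperature is linear in $\gamma$, with an explicit slope. The result is uniform in the size under a local form of these assumptions and a decay condition, which we verify on strips and in strong random fields.
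2. **Any noise (Theorem 2).** In the zero-mean Edwards–Anderson model, with equal relative noise on fields and bonds, heating helps by an arbitrarily large factor if the random field is weak and the system is large.
3. **Strong noise (Theorem 3).** In the same model at any nonzero field, the optimal temperature is asymptotic to $(\sigma^2+\gamma^2)/J_{\rm eff}$, where $J_{\rm eff}$ is a ratio of two ground-state averages.

The mechanism at weak noise is simple. When two low-lying states compete, the vote follows the lower one at every temperature. Heating changes a decision only when two nearly degenerate states outvote a third. We show that such a change is right more often than wrong up to a temperature of order $\gamma$.

Our control of higher degeneracies is a form of the isolation lemma [10, 11]. The use of disagreement percolation follows work on the random-field Ising model [12]. Theorem 2 combines Chatterjee's gauge constraint on Hermite coefficients [13] with the hypercontractive method of noise sensitivity [14, 15].

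Section II defines the problem, Sec. III treats weak noise, and Sec. IV treats the Edwards–Anderson model. Section V states what remains open. The longer estimates are in the Appendices.

## II. FORMULATION OF THE PROBLEM

Let $V$ be a set of $N$ sites with Ising spins. Fix a family of distinct nonempty subsets $A\subset V$, called *terms*, and write $S_A=\prod_{i\in A}S_i$. The original and noisy Hamiltonians are

$$H(S)=-\sum_A J_AS_A,\qquad \tilde H(S)=-\sum_A\tilde J_AS_A,\qquad \tilde J_A=J_A+\xi_A .\tag{1}$$

All $J_A$ and $\xi_A$ are independent and Gaussian. The coupling $J_A$ has mean $\mu_A$ and variance $\lambda_A^2\sigma^2>0$. The noise $\xi_A$ has mean zero and variance $\lambda_A^2\gamma^2$. The model of Ref. [8] has $\mu_A=\lambda_A=1$.

We assume that the terms *determine the spins*, meaning that each $S_i$ is a product of terms. This is equivalent to almost sure uniqueness of the ground state $S^*$ of $H$. A global spin-flip symmetry can be removed by fixing one spin.

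Let $\langle\cdot\rangle_T$ be the thermal average for $\tilde H$. The decoder is $\hat S_i(T)=\operatorname{sgn}\langle S_i\rangle_T$, and $\hat S(0)$ is the ground state of $\tilde H$. Its quality is measured by the overlap

$$M(T)=\frac1N\sum_i\mathbb E\big[S_i^*\hat S_i(T)\big].\tag{2}$$

Since $\langle S_i\rangle_T$ is a nonzero analytic function of the couplings, it vanishes with probability zero. Hence $M$ is continuous on $[0,\infty)$. We write $T_{\rm opt}$ for any maximizer.

The system *can be frustrated* if some nonempty set of terms has product identically one. Otherwise the $S_A$ are independent under the Gibbs distribution and $M$ is constant.

For estimates uniform in $N$ we use two hypotheses. Let $V\subset\mathbb Z^d$, and let $\Lambda_L(i)$ be the set of sites within distance $L$ of $i$ in the maximum norm.

**(H1)** Every term has diameter at most $r$, with $|\mu_A|\le K$ and $K^{-1}\le\lambda_A\le K$. Each $S_i$ is a product of terms contained in $\Lambda_r(i)$. Each $\Lambda_r(i)$ contains a nonempty set of terms with product one.

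**(H2)** Let $\phi(L)$ be the maximum over $i$ of the probability that the value of $S_i$ in the ground state of $H$ on $\Lambda_L(i)$ depends on the spins imposed outside this box. Then $\phi(L)\le KL^{-10d}$ for $L\ge1$.

Every finite system whose terms determine the spins and which can be frustrated satisfies both hypotheses: take $d=1$, $r=N$ and $K$ large. The next statement, proved in Appendix D, gives families with size-independent constants.

**Proposition 1.** *Under* (H1), *$\phi(L)$ decays exponentially, uniformly in $N$, in each of the following cases.*

*(a) $V$ lies in a strip $\mathbb Z\times[1,w]^{d-1}$ of fixed width.*

*(b) $\phi(L_0)\le c_0L_0^{1-d}$ for one fixed $L_0\ge r$, where $c_0>0$ depends only on $d$ and $r$.*

*(c) Every site carries a field whose variance is large enough compared with the other couplings.*

The ladder of Ref. [8] has the terms $S_iS_{i+1}S_{i+2}$ and $S_iS_{i+2}$. Their product is $S_{i+1}$, and the two end spins follow from the two-body terms. An interior term $S_iS_{i+2}$ is then a product of four other terms. Thus the ladder with $N\ge5$, and any stack of a fixed number of such ladders, satisfies (H1) and (H2) uniformly in its length.

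## III. WEAK-NOISE ANALYSIS

In this section and Appendices A–C, the positive constants $c,C$ depend only on $d,r,K,\sigma$ and may change from line to line.

### A. Three competing states

Given three distinct configurations $S^1,S^2,S^3$, let $R_k$ be the set of terms on which $S^k$ differs from the other two. We call the three configurations a *triangle* if no $R_k$ is empty.

A *marked triangle* $\tau$ is a triangle together with a site $i$ at which the configurations do not all agree. We label them so that $S^1_i=S^2_i\ne S^3_i$ and put

$$x=H(S^3)-H(S^1),\qquad y=H(S^3)-H(S^2),\qquad n_k=\sum_{A\in R_k}\lambda_A^2 .$$

Define

$$w_\tau=\mathbb E\big[\delta(x)\delta(y)\,\mathbf 1\{S^1,S^2,S^3\text{ are the only ground states}\}\big],\qquad W=\frac1N\sum_\tau w_\tau .\tag{3}$$

That is, $w_\tau$ is the density of $(x,y)$ at the origin times the conditional probability of the event shown. These weights refer only to the noiseless model at zero temperature.

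Let $Z_1,Z_2,Z_3$ be independent standard Gaussians. Let $s\in(0,1)$ be independent of them, with probability density

$$\omega(s)=\frac3{\pi^2}\left(\frac{|\ln s|}{1-s}+\frac{|\ln(1-s)|}{s}\right).$$

Set $X=2(\sqrt{n_1}Z_1+\sqrt{n_3}Z_3)$, $Y=2(\sqrt{n_2}Z_2+\sqrt{n_3}Z_3)$ and

$$\Xi_\tau=\max\left\{\frac{X}{|\ln s|},\ \frac{Y}{|\ln(1-s)|}\right\}.\tag{4}$$

To see the meaning of this variable, keep only the three configurations. Let $f_\tau$ be the resulting value of $S_i^*[\hat S_i(T)-\hat S_i(0)]$, and let $\bar f_\tau(x,y)$ be its average over the noise. We integrate $\bar f_\tau$ over the plane. By translation invariance we may integrate over the noisy gaps $(\tilde x,\tilde y)$ instead, with $(x,y)=(\tilde x+\gamma X,\tilde y+\gamma Y)$.

The decoder returns $S_i^3$ exactly when $e^{\tilde x/T}+e^{\tilde y/T}<1$. Outside the negative quadrant it therefore does not depend on $T$. Each point of that quadrant is uniquely of the form

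$$(\tilde x,\tilde y)=\big(t\ln s,\ t\ln(1-s)\big),\qquad t>0,$$

and the area element is $(\pi^2/3)\,t\,dt\,\omega(s)\,ds$. The decision switches to $S_i^1$ when $T$ passes $t$. The switch is correct exactly when $\max(x,y)>0$, that is, when $t<\gamma\Xi_\tau$. Therefore

$$G_\tau(T,\gamma):=\int\bar f_\tau\,dx\,dy=\frac{2\pi^2}{3}\int_0^Tt\,\big[2\,\mathbb P(\gamma\Xi_\tau>t)-1\big]\,dt .\tag{5}$$

The Gaussian orthant formula gives

$$\mathbb P(\Xi_\tau>0)=\frac12+\frac1{2\pi}\arccos\frac{n_3}{\sqrt{(n_1+n_3)(n_2+n_3)}}>\frac12 .\tag{6}$$

Thus every triangle gains from a little heat, whatever its shape.

### B. The optimal temperature

Choose $\tau$ with probability proportional to $w_\tau$, independently of $s$ and the $Z_k$. Let $\Xi=\Xi_\tau$ and $\Xi_+=\max(\Xi,0)$, and define

$$\kappa=\operatorname{median}(\Xi).\tag{7}$$

**Theorem 1.** *Assume* (H1) *and* (H2). *Then $W$ and $\kappa$ lie in $[c,C]$, and for all $T,\gamma\ge0$,*

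$$M(T)-M(0)=\frac{\pi^2}{3}\,W\,\mathbb E\big[2\min(T,\gamma\Xi_+)^2-T^2\big]+O\big((T+\gamma)^{5/2}\big).\tag{8}$$

*There is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, the overlap attains its maximum over $[0,\infty)$ and every maximizer satisfies*

$$|T_{\rm opt}-\kappa\gamma|\le C\gamma^{5/4},\qquad c\gamma^2\le M(T_{\rm opt})-M(0)\le C\gamma^2 .\tag{9}$$

*All constants, including $\gamma_0$, depend only on $d,r,K,\sigma$.*

The proof uses three lemmas, proved in Appendices A–C. Write $\epsilon=T+\gamma$ and

$$\Delta_i=\mathbb E\big[S_i^*(\hat S_i(T)-\hat S_i(0))\big],\qquad G_i=\sum_{\tau\text{ marked at }i}w_\tau G_\tau .$$

A superscript $L$ refers to the system on $\Lambda_L(i)$ with all outside spins fixed to $+1$. Its terms may be repeated, but they still determine its spins. For large $L$ it is the whole system.

**Lemma 1 (small systems).** *Consider $n$ terms, possibly repeated, that determine the spins and have $K^{-1}\le\lambda_A\le K$. The triangles marked at $i$ have total weight at most $Cn^2$. If $\epsilon$ is small and $n\le\epsilon^{-1/20}$, then*

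$$|\Delta_i-G_i|\le C\epsilon^{5/2},\qquad \mathbb P\big(|\langle S_i\rangle_T|\le e^{-3\epsilon^{-1/15}}\big)\le C\epsilon^{5/2}.$$

**Lemma 2 (localization).** *Assume* (H1) *and* (H2). *Let $L=c_1\epsilon^{-1/(20d)}$, with $c_1$ so small that $\Lambda_{2L}(i)$ meets at most $\epsilon^{-1/20}$ terms. For small $\epsilon$ and all $L'\ge L$,*

$$|\Delta_i^{L'}-\Delta_i^L|\le C\epsilon^{5/2}.$$

*Moreover, $1-M(0)\le C\gamma^{1/2}$.*

**Lemma 3 (local triangles).** *Assume* (H1).

*(a) The marked triangles with $n_1+n_2+n_3\le C$ have total weight at least $cN$.*

*(b) For each $T_0>0$ there is $c(T_0)>0$ such that $\sum_i\mathbb P(\hat S_i(T)\ne\hat S_i(0))\ge c(T_0)N$ whenever $T\ge T_0$ and $\gamma\le1$.*

**Proof of Theorem 1.** *The expansion.* Lemmas 1 and 2 give $|G_i^{2L}-G_i^L|\le C\epsilon^{5/2}$ on the segment $T+\gamma=\epsilon$. Both functions are homogeneous of degree two in $(T,\gamma)$. Hence their difference is at most $CL^{-10d}(T+\gamma)^2$ for all $T,\gamma\geq0$ and all large $L$. Summing over $L,2L,4L,\dots$ yields

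$$|G_i-G_i^L|\le CL^{-10d}(T+\gamma)^2 .\tag{10}$$

Together with the two lemmas, this gives $|\Delta_i-G_i|\le C\epsilon^{5/2}$. Averaging over $i$ and using (5) proves (8) for small $\epsilon$.

At $\gamma=0$ we have $G_\tau=-\pi^2T^2/3$. So (10) gives $|W-W^L|\le CL^{-10d}$, where $W^L$ is the site average of the weights in the box systems. Taking $L$ fixed, Lemma 1 gives $W\le C$. Equation (8) is then trivial for $\epsilon$ bounded away from zero. Lemma 3(a) gives $W\ge c$.

*The main term.* Write it as $\gamma^2G(T/\gamma)$. Then $G(0)=0$ and

$$G'(\theta)=\frac{2\pi^2}{3}\,\theta\,\psi(\theta),\qquad \psi(\theta)=W\big[2\,\mathbb P(\Xi>\theta)-1\big].$$

The function $\psi$ is strictly decreasing and vanishes at $\kappa$. By (6) and Lemma 3(a), $\psi(0)\ge c$. Every $\Xi_\tau$ has density at most $C\,\mathbb E|\ln s|\le C$. Hence $\kappa\ge c$.

For an upper bound, fix $L$ so large that $W^L\ge W/2$ and the factor $CL^{-10d}$ in (10) is below $W/16$. In boxes of this size the $n_k$ are bounded. Their main term therefore satisfies $G^L(\theta)\le-W^L\theta^2$ for $\theta\ge C$. By (10), $G(\theta)<0$ for such $\theta$, and so $\kappa\le C$.

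For the triangles of Lemma 3(a), the density of $\Xi_\tau$ is bounded below on bounded intervals. Thus $\psi'\le-c$ on $[0,\kappa+1]$. Integrating $G'$ from $\kappa$ gives

$$G(\theta)\le G(\kappa)-c(\theta-\kappa)^2\qquad(\theta\ge0).\tag{11}$$

In particular $G(\kappa)\ge c$. Also $G(\kappa)\le\pi^2W\kappa^2/3\le C$.

*The maximizer.* Choose $T_0$ small and assume $\kappa\gamma\le T_0$. For $T\le T_0$, Eqs. (8) and (11) give

$$M(T)-M(\kappa\gamma)\le-c(T-\kappa\gamma)^2+C(T+\gamma)^{5/2}\le-\tfrac c2(T-\kappa\gamma)^2+C\gamma^{5/2}.$$

For $T\ge T_0$, Lemma 3(b) and the triangle inequality for the Hamming distance give

$$1-M(T)\ge2c(T_0)-[1-M(0)].$$

By Lemma 2, $M(T)<M(0)$ in this range when $\gamma$ is small. The maximum is therefore attained in $[0,T_0]$, and (9) follows. ∎

### C. The restriction to weak noise is necessary

**Proposition 2.** *For every $\gamma>0$ there are $\sigma>0$ and a finite system satisfying* (H1) *and* (H2), *with $\lambda_A=1$ and $\mu_A\in\{0,1\}$, such that $M(T)<M(0)$ for all $T>0$.*

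*Proof.* Take the terms $S_1$, $S_2$ and $S_1S_2$, with means $0$, $1$ and $1$. Attach $k$ further spins to $S_1$, each by a single bond of mean one. Let $p,q$ be the absolute values of the noisy couplings of $S_2$ and $S_1S_2$. Then $\hat S_1(T)=\operatorname{sgn}(\tilde J_{\{1\}}+u_T)$. Here $u_T$ has the sign of the product of those two couplings, $|u_0|=\min(p,q)$, and

$$|u_0|-|u_T|=\frac T2\ln\frac{1+e^{-2|p-q|/T}}{1+e^{-2(p+q)/T}}\ge0 .$$

In this proof the constants depend only on $\gamma$, for $\sigma\le1$. Averaging the last formula over the noise shows that

$$\mathbb P\big(\hat S_1(T)\ne\hat S_1(0)\mid J\big)\le C\min(T^2,1),$$

and likewise for spin 2.

The field $\tilde J_{\{1\}}$ is centered. Given $p$ and $q$, the sign of $u_T$ has positive mean. Every pair $(p,q)$ therefore contributes nonnegatively to $\mathbb E[\hat S_1(0)-\hat S_1(T)]$. The pairs with $p,q\in[1,2]$ and $|p-q|\le T$ contribute at least $c\min(T^2,1)$.

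As $\sigma\to0$, $\mathbb P(S_1^*=1)\to1$. So for small $\sigma$,

$$\Delta_1\le-\tfrac c2\min(T^2,1),\qquad|\Delta_2|\le C\min(T^2,1).$$

Each attached spin, with bond $J$, contributes $\Delta_1$ times the positive constant $\mathbb E\operatorname{sgn}(J\tilde J)$. Taking $k$ large completes the proof. ∎

## IV. ANALYSIS OF THE EDWARDS–ANDERSON MODEL

We now drop (H2). Let $V$ be a $d$-dimensional cubic torus of side at least three. It carries nearest-neighbor bonds $J_{ij}$ with $\lambda_A=1$ and fields $h_i$ with $\lambda_A=\lambda>0$. All means are zero. Put $\tilde\sigma^2=\sigma^2+\gamma^2$ and $\rho=\sigma/\tilde\sigma$.

**Theorem 2.** *For all $\sigma,\gamma,\lambda>0$, the overlap of this model attains its maximum at a finite temperature, and*

$$M(0)\le C\big(\lambda^{1/5}+N^{-1/2}\big)^{\nu}\,M(T_{\rm opt}),\qquad\nu=\frac{1-\sqrt\rho}{1+\sqrt\rho},\tag{12}$$

*with $C=C(d,\rho)$. Also $M(T_{\rm opt})\ge c(d,\rho,\lambda)>0$. Hence, at every noise strength, if $\lambda$ is small enough and $N$ is large, then $0<T_{\rm opt}<\infty$ and the gain $M(T_{\rm opt})-M(0)$ stays bounded away from zero as $N\to\infty$.*

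**Theorem 3.** *Fix $d,\sigma,\lambda$ in this model, and let $i,j$ be neighbors. As $\gamma\to\infty$, uniformly in $N$,*

$$T_{\rm opt}=\frac{\sigma^2+\gamma^2}{J_{\rm eff}}\big[1+O(\gamma^{-1/3})\big],\qquad J_{\rm eff}=\frac{\mathbb E[h_jJ_{ij}S_i^*]}{\mathbb E[h_iS_i^*]} .\tag{13}$$

*The ratio $J_{\rm eff}$ lies between two positive constants independent of $N$.*

### A. Three preliminary facts

Write $J_{ij}=\sigma g_{ij}$, $h_i=\lambda\sigma z_i$, $\tilde J_{ij}=\tilde\sigma\tilde g_{ij}$ and $\tilde h_i=\lambda\tilde\sigma\tilde z_i$. Each noisy standard Gaussian has correlation $\rho$ with its noiseless partner. Let $f_\alpha$ be the coefficients of $S_i^*$ in the orthonormal Hermite basis. The posterior mean $m=\mathbb E[S_i^*\mid\tilde g,\tilde z]$ has coefficients $\rho^{|\alpha|}f_\alpha$, and

$$M(T)=\mathbb E[m\hat S_i(T)],\qquad M(0)=\sum_\alpha\rho^{|\alpha|}f_\alpha^2 .$$

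*Gauge constraint* (as in Ref. [13]). Reversing the field and all bonds at one site reverses only that spin of $S^*$. So if $f_\alpha\ne0$, the indices of the terms containing a site have odd sum at $i$ and even sum at every other site. Add these conditions over the cluster of $i$ formed by the bonds with odd index. It follows that the field at some site $j$ has odd index, with

$$|\alpha|\ge\operatorname{dist}(i,j)+1 ,\tag{14}$$

where dist is the graph distance.

*Positivity.* For neighbors $i,j$,

$$\mathbb E[g_{ij}z_jS_i^*\mid z_i]\ge c(d,\lambda)\,\mathbf 1\{|z_i|\le1\}.\tag{15}$$

To see this, minimize $H$ over all other spins. Up to a constant, the result is $-x_1S_i-x_2S_j-x_3S_iS_j$, where $(x_1,x_2,x_3)$ is a shift of $(h_i,h_j,J_{ij})$. The shift depends only on the other couplings, and it is bounded by the total strength of the other bonds at $i$ and $j$. If $x_1=-t<0$, then

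$$S_i^*=-1+2\cdot\mathbf 1\{x_2>t\}\mathbf 1\{x_3>t\}+2\cdot\mathbf 1\{x_2<-t\}\mathbf 1\{x_3<-t\}.$$

Each product of indicators has strictly positive correlation with $z_jg_{ij}$. The case $x_1>0$ follows by a gauge transformation at $i$. The correlation is bounded below when $z_i$ and the other bonds at $i,j$ are bounded, which proves (15).

*High temperature.* Put $\beta=\tilde\sigma/T$ and $Q=\sum_{j\sim i}\tilde g_{ij}\tilde z_j$. Then $\hat S_i(T)=\operatorname{sgn}(\tilde z_i+u)$, where $u$ is independent of $\tilde z_i$ and

$$\|u-\beta Q\|_2\le C(d,\lambda)\,\beta^2\qquad(\beta\le1).\tag{16}$$

Indeed, let $\langle\cdot\rangle'$ refer to the system without spin $i$, and let $F=\sum_{j\sim i}\tilde g_{ij}S_j$. Then

$$\lambda u=\frac1{2\beta}\ln\frac{\langle e^{\beta F}\rangle'}{\langle e^{-\beta F}\rangle'}=\langle F\rangle'+O(\beta^2).$$

The identity $\langle S_j\rangle'=\langle\tanh\beta(\lambda\tilde z_j+\sum_{k\ne i}\tilde g_{jk}S_k)\rangle'$ first gives $\langle S_j\rangle'=O(\beta)$ at every site. Used again, it gives $\langle S_j\rangle'=\beta\lambda\tilde z_j+O(\beta^2)$. The error coefficients are bounded by polynomials in the couplings within distance three of $i$. This proves (16).

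### B. Proof of Theorem 2

Let $M(\infty)=\mathbb E[m\operatorname{sgn}\tilde z_i]$, and let $\varphi$ be the standard Gaussian density. As a Gaussian average of a bounded function, $m$ is Lipschitz in $\tilde z_i$ with a constant depending only on $\rho$. By (16),

$$M(T)-M(\infty)=2\,\mathbb E\int_{-u}^0m|_{\tilde z_i=z}\,\varphi(z)\,dz=2\varphi(0)\beta\rho^2\sum_{j\sim i}\mathbb E[g_{ij}z_jS_i^*\mid\tilde z_i=0]+O(\beta^2).$$

By (15) this is positive for small $\beta$, and it tends to zero with $\beta$. So the maximum is attained at a finite temperature and exceeds $M(\infty)$.

Write $S_j^*=\operatorname{sgn}(z_j+u_j^*)$, where $u_j^*$ is independent of $z_j$, and let $p=\mathbb P(|u_j^*|<|z_j|)$. Since $\lambda|u_j^*|\le\sum_k|g_{jk}|$, we have $p\ge c(d,\lambda)$. For any odd function $\chi$,

$$\mathbb E[S_j^*\chi(z_j)]=\mathbb E\big[\chi(|z_j|)\,\mathbf 1\{|u_j^*|<|z_j|\}\big].\tag{17}$$

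Take $\chi(z)=\mathbb E[\operatorname{sgn}\tilde z_j\mid z_j=z]$. Both factors on the right increase with $|z_j|$, so Chebyshev's association inequality gives

$$M(\infty)\ge p\cdot\frac2\pi\arcsin\rho .\tag{18}$$

Next let $D_j$ be the part of $S_i^*$ that is odd in $z_j$. Reversing $z_j$ can change the ground state only if it changes $S_j^*$. Thus $|D_j|\le\mathbf 1\{|u_j^*|<|z_j|\}$. Nelson's hypercontractive inequality [16] states that a function $D$ with Hermite coefficients $D_\alpha$ satisfies $\sum_\alpha t^{|\alpha|}D_\alpha^2\le\|D\|_{1+t}^2$ for $0\le t\le1$. With $t=\sqrt\rho$ and (14),

$$M(0)\le\sum_j\rho^{\operatorname{dist}(i,j)/2}\,\|D_j\|_{1+\sqrt\rho}^2\le C(d,\rho)\,p^{1+\nu}.\tag{19}$$

It remains to bound $p$. Take a connected set $U$ of $k$ sites, and let $S'$ be a ground state after the fields on $U$ are deleted. For a bond $e$, the difference between the minimal energies with $S_e=-1$ and $S_e=+1$ equals $2J_e$ plus a function of the other couplings. The deletion changes this difference by at most $2\sum_{j\in U}|h_j|$. It therefore changes the ground-state value of $S_e$ with probability at most $C\lambda k$.

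Applying this to a spanning tree of $U$, we find $S^*=\pm S'$ on $U$ except with probability $C\lambda k^2$. Since $S'$ is independent of the deleted fields, (17) gives

$$kp=\mathbb E\sum_{j\in U}S_j^*\operatorname{sgn}z_j\le\sqrt k+C\lambda k^3 .$$

For $\lambda\le1$, choose $k=\min(N,\lceil\lambda^{-2/5}\rceil)$. Then $p\le C\lambda^{1/5}+N^{-1/2}$, and this bound is trivial for $\lambda>1$. Together with (18) and (19), it proves the theorem. ∎

### C. Proof of Theorem 3

Here the constants depend only on $d$ and $\lambda$. By the gauge constraint, the only Hermite terms of $S_i^*$ of degree at most two are $z_i$ and $g_{ij}z_j$ with $j\sim i$. Thus

$$m=\rho a_1\tilde z_i+\rho^2a_2Q+\rho^3m',\qquad\|m'\|_2\le1 .$$

The coefficients $a_1=\mathbb E[z_iS_i^*]$ and $a_2=\mathbb E[g_{ij}z_jS_i^*]$ lie in $[c,1]$, by (17) and (15). Note that $J_{\rm eff}=\sigma a_2/a_1$.

Put $\beta_*=\rho a_2/a_1$ and $v=\beta_*Q$. Let $\mathcal D$ be the event $\operatorname{sgn}(\tilde z_i+u)\ne\operatorname{sgn}(\tilde z_i+v)$, and let $\mathcal R=\mathbb E[\,|\tilde z_i+v|\,\mathbf 1_{\mathcal D}]$. Integrating over $\tilde z_i$ gives

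$$c\,\mathbb E\big[\min\{1,(u-v)^2\}\,\mathbf 1\{|v|\le1\}\big]\le\mathcal R\le C\,\mathbb E(u-v)^2 .\tag{20}$$

Also $\mathbb P(\mathcal D)\le t+\mathcal R/t$ for every $t>0$, so $\mathbb P(\mathcal D)\le2\sqrt{\mathcal R}$. With $M_*=\mathbb E[m\operatorname{sgn}(\tilde z_i+v)]$, the Cauchy–Schwarz inequality gives

$$M(T)=M_*-2\rho a_1\mathcal R+O(\rho^3\mathcal R^{1/4}).$$

At $\beta=\beta_*$, Eqs. (16) and (20) give $\mathcal R\le C\rho^4$, so $M\ge M_*-C\rho^4$ there. At a maximizer, therefore, $\mathcal R\le C\rho^2\mathcal R^{1/4}+C\rho^3$, which implies

$$\mathcal R\le C\rho^{8/3}.\tag{21}$$

For any fixed $\beta_0>0$ and small $\rho$, this excludes $\beta\ge\beta_0$, including $T=0$. Indeed, suppose that $\tilde g_{ij}$ and $\lambda\tilde z_j$ lie in $[1,2]$. Without the other bonds at $i$ and $j$ we would have $\lambda u\ge(2\beta_0)^{-1}\ln\cosh2\beta_0$. Restoring those bonds changes $\lambda u$ by at most their total strength. Thus $u$ is bounded away from zero with probability bounded below. Since $v\to0$ in probability, (20) contradicts (21).

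For $\beta\le\beta_0\le1$, Eq. (16) and Markov's inequality provide a constant $C_1$ such that the event

$$\{1\le|Q|\le2,\ |u-\beta Q|\le C_1\beta^2\}$$

has probability at least $c$. Then (20) and (21) give $|\beta-\beta_*|\le C_1\beta^2+C\rho^{4/3}$. Choose $\beta_0\le1/(2C_1)$. It follows first that $\beta\le C\rho$, and then that $\beta=\beta_*+O(\rho^{4/3})$. This is (13). ∎

## V. CONCLUSION

For finite Gaussian spin glasses with a unique ground state, the possibility of frustration is necessary and sufficient for heating to improve retrieval at weak noise. Under (H1) and (H2), the improvement survives the thermodynamic limit. This proves the observation of Ref. [8] for its ladders at sufficiently small $\gamma$, and Eq. (7) gives the optimal temperature in that regime.

For a device, Theorem 1 says that the temperature should scale with the control error, rather than with its square as for a ferromagnet. The two laws are compatible because $\gamma_0$ depends on $\sigma$. The slope $\kappa$ is determined by ground states of the noiseless model alone. The benefit at weak noise is modest, of order $\gamma^2$. At strong noise, the zero-mean Edwards–Anderson model follows the form $\sigma^2+\gamma^2$ proposed in Ref. [8], with a modified prefactor.

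Several questions remain open. We have not estimated $\gamma_0$ numerically, and we do not treat the ladders at intermediate noise. Proposition 2 shows that a theorem for all noise strengths must use the structure of the lattice or of the means. Our uniform weak-noise law also excludes systems with long-range sensitivity to boundary conditions, such as the zero-field Edwards–Anderson model in $d\ge2$ [13]. Quantum fluctuations are not considered.

## APPENDIX A: PROOF OF LEMMA 1

We may assume $T>0$. Put $\delta=\epsilon^{9/10}$ and $\eta=e^{-\epsilon^{-1/15}}$. Identify a configuration with the vector $(S_A)\in\{\pm1\}^n$. Let $\mathcal N$ be the set of configurations with $H\le\min H+\delta$.

*Exceptional events.* We discard three events.

1. The set $\mathcal N$ has affine dimension at least three. Four affinely independent vectors remain so on some three coordinates. Fix these three terms, the four sign patterns on them, and all other couplings. The minimal energies of the four patterns are affine in the three remaining couplings. They lie within $\delta$ of each other only on a set of volume $O(\delta^3)$. So this event has probability at most $Cn^3\delta^3$.

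2. The noise satisfies $\sum_A|\xi_A|>\delta/8$. This has probability at most $2n\exp(-c\epsilon^{-1/10})$.

3. Two distinct configurations have noisy energies within $\eta$, or some triangle, in some labeling, satisfies
$$\big|\tilde H(S^3)+T\ln(e^{-\tilde H(S^1)/T}+e^{-\tilde H(S^2)/T})\big|\le\eta .$$
Each of these differences is affine with slope $\pm2$ in a suitable single coupling. So this event has probability at most $C8^n\eta$.

The total probability is $O(\epsilon^{5/2})$.

*Reduction to triangles.* Outside these events, both ground states lie in $\mathcal N$. The noisy Gibbs weight of the complement of $\mathcal N$ is at most $2^ne^{-3\delta/(4T)}=o(\eta^2)$.

Suppose that $\mathcal N$ contains distinct $S^1,S^2,S^3$. They are affinely independent, so every member of $\mathcal N$ is $\sum_kt_kS^k$ with $\sum_kt_k=1$. On $R_k$ its coordinates equal $\pm(1-2t_k)$. Hence $t_k\in\{0,1\}$ whenever $R_k$ is nonempty.

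At most one $R_k$ is empty. If none is, then $\mathcal N$ is exactly this triangle. If one is, then $\mathcal N$ lies in the rectangle obtained by adjoining the sitewise product $S^1S^2S^3$, and we enlarge $\mathcal N$ to this rectangle. It describes two spin-cluster flips with additive energies.

If $\mathcal N$ is a point, a pair or a rectangle, the thermal average of $S_i$ restricted to $\mathcal N$ is a sign times at most two factors $\tanh(\text{gap}/2T)$. Its sign is that of the noisy ground state. In every case, including the triangle, the restricted average has modulus at least $\eta^2$, because event 3 is excluded. It therefore has the same sign as the full average. This proves the bound on $|\langle S_i\rangle_T|$ and shows that

$$\Delta_i=\sum_{\tau\text{ marked at }i}\mathbb E\big[\mathbf 1\{\mathcal N=\tau\}\,\bar f_\tau(x,y)\big]+O(\epsilon^{5/2}).\tag{A1}$$

*Evaluation of the sum.* For each $\tau$, fix $A_1\in R_1$ and $A_2\in R_2$, and condition on all other noiseless couplings. Then $x=\pm2J_{A_1}+\text{const}$ and $y=\pm2J_{A_2}+\text{const}$. Their conditional density $p_\tau(x,y)$ is bounded and Lipschitz, with constant $C$.

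Sort the configurations into four classes according to $(S_{A_1},S_{A_2})$. The three members of $\tau$ lie in different classes. Let $E_\tau$ be the event that each is the lowest in its class. Let $q_\tau$ be the energy of the lowest configuration $S^4$ outside $\tau$ minus that of $S^3$, evaluated at $x=y=0$. Both $E_\tau$ and $q_\tau$ depend only on the conditioned couplings. Moreover, $q_\tau>0$ implies $E_\tau$, and

$$w_\tau=\mathbb E[\mathbf 1\{q_\tau>0\}\,p_\tau(0,0)].$$

For a given pair of terms and a given choice of three classes, the events $E_\tau$ are almost surely disjoint. Therefore $\sum_\tau\mathbb P(E_\tau)\le4n^2$ and $\sum_\tau w_\tau\le Cn^2$.

We claim that

$$\sum_\tau\mathbb P(E_\tau,\ |q_\tau|\le3\delta)\le Cn^3\delta .\tag{A2}$$

Fix the pair of terms and the three classes. There are two cases.

- The configuration $S^4$ shares a class with some $S^k$. They then differ on a third term $A_3$, and the two minima in this class with $S_{A_3}=\pm1$ differ by at most $3\delta$. This confines $J_{A_3}$ to an interval of length $O(\delta)$.
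- The configuration $S^4$ is the lowest in the fourth class. Then $q_\tau=H(S^4)+H(S^3)-H(S^1)-H(S^2)$ is an alternating sum of the four class minima. As a function of any one coupling, this sum is piecewise affine, with at most five pieces and integer slopes. Its slope in $J_{A_3}$ is nonzero for $A_3\in R_3$. The set where it is within $3\delta$ of zero and has nonzero slope has length $O(\delta)$.

Summing over $A_3$, the pairs and the classes proves (A2).

The event $\mathcal N=\tau$ requires $(x,y)$ to lie in the hexagon $\mathcal H=\{|x|,|y|,|x-y|\le\delta\}$. On $\mathcal H$, every energy difference is within $2\delta$ of its value at the origin. Hence

$$\big|\mathbf 1\{\mathcal N=\tau\}-\mathbf 1\{q_\tau>0\}\big|\le\mathbf 1_{E_\tau}\mathbf 1\{|q_\tau|\le3\delta\}\quad\text{on }\mathcal H .$$

The switching region of Sec. III A has area $\pi^2T^2/6$, so $\int|\bar f_\tau|\le\pi^2T^2/3$. By (A2) and the Lipschitz bound, the sum in (A1) equals

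$$\sum_\tau w_\tau\int_{\mathcal H}\bar f_\tau+O(n^3\delta T^2).$$

The part of the switching region with $\max(|\tilde x|,|\tilde y|)>\delta/4$ has area $O(T^2e^{-\delta/(4T)})$. Together with the bound on event 2, this allows us to extend each integral to the plane, with a total error smaller than any power of $\epsilon$. Equation (5) completes the proof. ∎

## APPENDIX B: PROOF OF LEMMA 2

Put $\ell=L/100$ and $n=\epsilon^{-1/20}$. To each term $A$ attach a box of radius $\ell$ centered at one of its sites. For a boundary condition $\zeta$ outside this box, let $y_A(\zeta)$ be the minimum of $H$ with $S_A=-1$ minus the minimum with $S_A=+1$. Call $A$ *firm* if

$$\min_\zeta y_A\ge\epsilon^{1/2}\quad\text{or}\quad\max_\zeta y_A\le-\epsilon^{1/2}.$$

Each of these extrema is $2J_A$ plus a function of the other couplings, so it has bounded density. If they have opposite signs, some spin of $A$ depends on the boundary condition at distance $\ell-r$. By (H2), $A$ fails to be firm with probability at most $C\epsilon^{1/2}+C\phi(\ell-r)\le C\epsilon^{1/2}$.

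For $k=1,\dots,6$, consider the shell of sites whose distance from $i$ lies in $(10k\ell,10k\ell+r]$. Call it good if all terms contained in its $r$-neighborhood are firm. These six events depend on disjoint sets of couplings, and each fails with probability at most $Cn\epsilon^{1/2}$. So some shell is good, except with probability $C\epsilon^{27/10}$.

As in Appendix A, we may assume that the total noise on the terms meeting $\Lambda_L(i)$ is at most $\epsilon^{9/10}/8$. Consider either of the systems on $\Lambda_L(i)$ and $\Lambda_{L'}(i)$, and a firm term near the good shell. Its preferred value is taken in both the noiseless and the noisy ground state. By conditioning on the spins outside its box, we see that the opposite value has noisy Gibbs probability at most $2^n\exp(-\epsilon^{-1/2}/2)$.

By (H1), these terms fix the spins of the shell, to the same values in both systems. No term joins the inside of the shell to the outside. Hence the two systems have the same $S_i^*$ and the same $\hat S_i(0)$. Their thermal averages of $S_i$ differ by at most

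$$4n2^n\exp(-\epsilon^{-1/2}/2)<e^{-3\epsilon^{-1/15}} .$$

By Lemma 1 the signs agree, except with probability $O(\epsilon^{5/2})$. This proves the first claim.

For the second, take $\epsilon=\gamma$. With the same bound on the noise, $S_i^*=\hat S_i(0)$ whenever the boundedly many terms contained in $\Lambda_r(i)$ are firm. ∎

## APPENDIX C: PROOF OF LEMMA 3

*Freezing.* Let $U$ be a set of sites. Suppose that the coupling of every term contained in $U$ exceeds the total strength of the terms that meet both $U$ and its complement. Then every term contained in $U$ equals $+1$ in any ground state, since otherwise setting $S=+1$ on $U$ lowers the energy. By (H1), every spin $j$ with $\Lambda_r(j)\subset U$ equals $+1$.

*Construction.* Fix a center, omitted from the notation, and take $U=\Lambda_{5r}\setminus\Lambda_{2r}$. Freezing $U$ fixes the layer $\Lambda_{4r}\setminus\Lambda_{3r}$, which separates $\Lambda_{3r}$ from the rest.

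Let $\Omega$ be the set of configurations on $\Lambda_{3r}$ that, when extended by $+1$, give the value $+1$ to all terms contained in $U$. The ground state on $\Lambda_{3r}$ is then the best member of $\Omega$. The couplings of the terms contained in $U$ play no part in this comparison.

Choose a minimal nonempty set $\mathcal C$ of terms in $\Lambda_r$ with product one. It has at least three members $A_1,A_2,A_3$. By minimality, every sign pattern on $\mathcal C$ with product $+1$ occurs in $\Omega$.

Give generic values to the other couplings that meet $\Lambda_{5r}$ and are not contained in $U$. Each pattern then has a unique best configuration in $\Omega$. Fix a pattern $(\pi_A)$ with product $-1$. Let $e_k$ be the best contribution of these generic couplings to $-H$ for the pattern obtained by reversing $\pi_{A_k}$. Set

$$\pi_{A_k}J_{A_k}=D+e_k/2\quad(k=1,2,3),\qquad\pi_AJ_A=2D\quad\text{on the rest of }\mathcal C .$$

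Up to a common constant, these three patterns have $-H=-2D$, while all others have $-H\le-4D+O(1)$. For large $D$, exactly three configurations tie. They form a triangle, since $A_k\in R_k$. Finally, choose the couplings contained in $U$ large enough for freezing.

We have specified a point in the space of the couplings that meet $\Lambda_{5r}$. On a small ball $O$ around it, and for all values of the remaining couplings, the ground state on $\Lambda_{3r}$ is the best of these three configurations. The ground state outside does not depend on which one it is. Up to translation there are finitely many local arrangements of terms, so all choices can be made uniformly.

*Proof of (a).* The Gaussian density is bounded below on $O$. Thus the plane $x=y=0$ in $O$ contributes weight at least $c$ to triangles whose members differ only within $\Lambda_{3r}$. Each is marked at some site of $\Lambda_{3r}$. Each marked triangle arises from boundedly many centers, and (a) follows.

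*Proof of (b).* Let $i$ be such a marked site, and suppose that the noisy couplings lie in $O$. Then $\hat S_i(0)=S_i^3$ exactly on the quadrant $\tilde x,\tilde y<0$.

Fix all couplings that do not meet $\Lambda_{5r}$. Then $\hat S_i(T)$ is the sign of a multi-affine polynomial in the remaining variables $T\tanh(\tilde J_A/T)$. This polynomial is nonzero, because a set of terms whose product is $S_i$ has a positive coefficient. Normalize the coefficient vector, and let $1/T$ range over $[0,1/T_0]$, where the variables are $\tilde J_A$ at $1/T=0$. We obtain a compact family of nonzero analytic functions on $O$. Their zero sets are null, so their signs form a compact subset of $L^1(O)$.

No member of this family has the sign pattern of the quadrant. Its generic order of vanishing on the hyperplane $\tilde x=0$ would have to be odd for $\tilde y<0$ and even for $\tilde y>0$. That order is constant for an analytic function. By compactness, $\hat S_i(T)\ne\hat S_i(0)$ on a subset of $O$ whose volume is bounded below in terms of $T_0$. Summing over the centers proves (b). ∎

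## APPENDIX D: PROOF OF PROPOSITION 1

(a) A slab of thickness $3r$ across the strip satisfies the freezing condition of Appendix C with probability bounded below. These events are independent for slabs more than $r$ apart. One frozen slab on each side of $i$ makes $S_i$ independent of the boundary condition. This gives exponential decay.

(b) Suppose that two boundary conditions outside $\Lambda_L(i)$ give different values of $S_i$. Consider the cluster of disagreeing sites that contains $i$, with steps of length at most $r$. It must leave the box. Otherwise, exchanging it between the two ground states would preserve the sum of their energies and contradict uniqueness.

Take a path in this cluster from $j_0=i$ to the outside. Let $j_{m+1}$ be the site following the last visit of the path to $\Lambda_{2L_0+r}(j_m)$. Continue for $k=\lfloor(L-L_0)/(2L_0+2r)\rfloor$ steps. Each step has at most $C(d,r)L_0^{d-1}$ possibilities.

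The boxes $\Lambda_{L_0}(j_m)$ lie in $\Lambda_L(i)$, and no term meets two of them. In each box, the central spin depends on the boundary condition. By independence,

$$\phi(L)\le\big[C(d,r)\,L_0^{d-1}\phi(L_0)\big]^k .$$

It suffices to take $c_0=1/[2C(d,r)]$.

(c) A spin is independent of the boundary condition if its field exceeds the total strength of its other couplings. The probability of this tends to one as the variance of the field grows. Apply (b) with $L_0=r$. ∎
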